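\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact exponents for quantum identity testing via Pauli bases:\\
fixed measurements, Hilbert--Schmidt distance,\\ and product-diagonal states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in three settings, the exact exponential cost of testing whether two unknown $n$-qubit states are equal or $\eps$-far when every qubit is measured along $X$, $Y$ or $Z$. Let $\eps$ be below a small constant.
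(i) With measurements fixed in advance, the sample complexity in trace distance is $\Theta(28^{n/2}/\eps^2)$, and no fixed separable measurements do better.
(ii) With adaptive measurements, the sample complexity for the distance $2^{n/2}\|\rho-\sigma\|_2$ is $12^{n/2}/\eps^2$, up to a factor $O(n^3)$.
(iii) For states diagonal in a known, worst-case product basis, and $\eps$ below a small multiple of $1/\sqrt n$, the sample complexity in trace distance is $c_0^n/\eps^2$, up to a factor $O(n^3)$. Here $c_0=3.2035\ldots$ is an explicit algebraic number.
For arbitrary states in trace distance with adaptive measurements, these results narrow the base of the exponential from $[\sqrt{10},4]$ to $[c_0,\sqrt{12}]$ in the same range of $\eps$, but do not determine it.
\end{abstract}

\section{Introduction}

Checking that two devices prepare the same state is cheaper than learning what either one prepares. How much cheaper depends on the available measurements. In dimension $d$, joint measurements on many copies test identity with $\Theta(d/\eps^2)$ copies \cite{OW15,BOW19}. Measuring one copy at a time raises this to $\Theta(d^{3/2}/\eps^2)$ \cite{BCL20,CHLL22}. If these measurements must also be fixed in advance, the answer is $\Theta(d^2/\eps^2)$ \cite{Yu21,LA24a}. For $d=2^n$, all of these testers entangle the $n$ qubits.

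Yu \cite{Yu20} asked for the cost when the qubits are measured separately. He showed that it is $4^n/\eps^2$, up to $\mathrm{poly}(n)$, if each copy reveals only the sign of one Pauli operator. He also pointed out that a Pauli measurement normally returns $n$ bits, and gave the lower bound $\Omega(3^n/\eps^2)$ for this stronger model of \emph{Pauli basis measurements}.

Acharya, Dharmavarapu, Liu and Yu \cite{ADLY26} recently treated \emph{mixedness testing}, the case where one of the states is $I/2^n$. They found the complexity $10^{n/2}/\eps^2$, up to $\mathrm{poly}(n)$, for randomized or adaptive Pauli bases. For fixed Pauli bases they left a gap between $\Omega(27^{n/2}/\eps^2)$ and $O(30^{n/2}/\eps^2)$. For two unknown states, the best published exponent that we know of is still the $4^n$ of \cite{Yu20}, attained with randomized measurements; see \cite{GGHSS26} for the related problem of estimating the Hilbert--Schmidt distance.

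General states pose a difficulty that mixedness testing does not. One copy gives estimates of $2^n$ Pauli coefficients. At $I/2^n$ their errors are uncorrelated. At other states they are correlated, and this can inflate the variance of a test exponentially. We determine in three settings how much of that inflation is unavoidable.

\subsection{Our results}

In both problems below, the tester receives copies of two unknown $n$-qubit states $\rho,\sigma$ and must be correct with probability at least $2/3$.

\begin{prob}[Trace distance]\label{p:trace}
Distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1>\eps$.
\end{prob}

\begin{prob}[Hilbert--Schmidt distance]\label{p:hs}
Distinguish $\rho=\sigma$ from $2^{n/2}\|\rho-\sigma\|_2>\eps$.
\end{prob}

A tester for Problem~\ref{p:hs} also solves Problem~\ref{p:trace}, by the Cauchy--Schwarz inequality. The testers of \cite{Yu20,ADLY26} take this route.

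A tester is \emph{fixed} if the measurement applied to each copy is specified in advance. Independent randomness for each copy can be absorbed into these measurements, and post-processing is unrestricted. This covers measuring all $3^n$ bases equally often, and it covers two laboratories that collect Pauli shadows \cite{HKP20} independently. A tester is \emph{adaptive} if its choices may depend on a random seed and on earlier outcomes. Our adaptive lower bounds allow the qubits of all copies to be measured one at a time, in any order.

Throughout, $\eps_0>0$ is a sufficiently small absolute constant.

\begin{thm}\label{t:fixed}
For $\eps\le\eps_0$, the sample complexity of Problems~\ref{p:trace} and~\ref{p:hs} with fixed Pauli basis measurements is
\[
\Theta\big(28^{n/2}/\eps^2\big).
\]
The lower bound holds for all fixed separable measurements, even when $\sigma=I/2^n$.
\end{thm}

This closes the gap of \cite{ADLY26} to within a constant factor, and it does so for arbitrary pairs of states.

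\begin{thm}\label{t:hs}
For $\eps\le\eps_0$, two adaptive rounds of Pauli basis measurements solve Problem~\ref{p:hs} with $O(n^3\,12^{n/2}/\eps^2)$ copies. Every adaptive Pauli basis tester for Problem~\ref{p:hs} needs $\Omega(12^{n/2}/\eps^2)$ copies, even for a suitable known $\sigma$.
\end{thm}

Let $\kappa_0=1.5978\ldots$ be the positive root of $\kappa^4+\kappa^3=\kappa+9$, and define
\begin{equation}\label{e:c0}
c_0^2=\tfrac12(1+\kappa_0^{-2})(9+2\kappa_0+\kappa_0^2)=10.262\ldots,\qquad c_0=3.2035\ldots
\end{equation}

\begin{thm}\label{t:diag}
Suppose that $\rho$ and $\sigma$ are diagonal in a known product basis. For $\eps\le\eps_0$, Pauli basis measurements solve Problem~\ref{p:trace} with $O(c_0^n/\eps^2)$ copies. There is a product basis for which every adaptive Pauli basis tester needs $\Omega(n^{-3}c_0^n/\eps^2)$ copies when $\eps\le\eps_0/\sqrt n$, even for a suitable known $\sigma$.
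\end{thm}

\begin{cor}\label{c:general}
For $\eps\le\eps_0/\sqrt n$, the sample complexity of Problem~\ref{p:trace} for arbitrary states with adaptive Pauli basis measurements is $\Omega(3.2035^n/\eps^2)$ and $O(3.4642^n/\eps^2)$.
\end{cor}

We do not close the gap in Corollary~\ref{c:general}. The theorems do show what closing it requires: a better upper exponent cannot come from Problem~\ref{p:hs}, and a better lower exponent cannot come from states diagonal in a known product basis. Note also that $c_0>\sqrt{10}$. So $I/2^n$ is a hardest reference state for fixed Pauli bases, but not for adaptive ones.

\paragraph{Methods and earlier ideas.}
Ordinary Pauli shadows have a worst-case second moment that leads to $30^{n/2}$; see \cite{HWX26}. For Theorem~\ref{t:fixed} we correct the shadow of each qubit by a mean-zero term that depends on the outcomes of the preceding qubits. Tuning an unbiased reconstruction to the state is known as dual-frame optimization \cite{DP07,FDTT24}. The new point is a correction that removes the whole exponential excess for every state, however entangled, and that can be learned within the testing budget. The lower bound chooses the perturbation according to the measurements, following \cite{LA24a,LA24b}.

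The tester of Theorem~\ref{t:hs} uses the kernel of Elben et al.\ \cite{Elben20}, whose mean is the Pauli influence of \cite{ADLY26}. It also uses Levin's multiscale sampling, as in \cite{DK16,Yu20,ADLY26}. We add a first round, so that each basis can be sampled in proportion to its noise.

The lower bounds of Theorems~\ref{t:hs} and~\ref{t:diag} use the eigenbasis of $X+Y+Z$, which also appears in a pure-state lower bound in \cite{Senge26}. In this basis the task becomes identity testing through a binary symmetric channel. We find the exact exponent of that classical problem by matching a convexity bound with a covering-code construction.

\section{Preliminaries}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms, and $|\cdot|$ for Euclidean length. Let $(P_1,P_2,P_3)=(X,Y,Z)$. For $P\in\{I,X,Y,Z\}^{\otimes n}$, let $|P|$ be the number of non-identity factors. With $\delta_P=\tr P(\rho-\sigma)$,
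\begin{equation}\label{e:parseval}
\sum_P\delta_P^2=2^n\|\rho-\sigma\|_2^2 .
\end{equation}
The Pauli basis $b\in\{1,2,3\}^n$ is the POVM with elements $\bigotimes_i\frac12(I+x_iP_{b_i})$, $x\in\{\pm1\}^n$. A POVM is \emph{separable} if each element is a nonnegative combination of $n$-qubit pure product states.

All three testers end with the following standard quadratic test.

\begin{observation}\label{o:test}
Let $\xi_1,\dots,\xi_m$, $m\ge2$, be i.i.d.\ vectors with $S=|\E\xi|^2$ and $\Lambda=\E\xi\xi^T$. Then $U=\binom m2^{-1}\sum_{k<l}\xi_k\cdot\xi_l$ satisfies
\begin{equation}\label{e:var}
\E U=S,\qquad \operatorname{Var}U\le \frac{4S\|\Lambda\|_2}{m}+\frac{4\|\Lambda\|_2^2}{m^2}.
\end{equation}
In particular, let $p,q$ be distributions, let $\phi$ be a vector-valued function, and put
\[
S=|\E_p\phi-\E_q\phi|^2,\qquad \nu=\|\E_{(p+q)/2}\,\phi\phi^T\|_2 .
\]
Then $S\le4\nu$. Given $w\ge\nu$ and $\lambda>0$, one can distinguish $p=q$ from $S\ge\lambda$ with error probability $\delta$ from $O((1+w/\lambda)\log(1/\delta))$ samples.
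\end{observation}

\begin{proof}
Two terms of $U$ with one common index have covariance at most $(\E\xi)^T\Lambda(\E\xi)\le S\|\Lambda\|_2$. A single term has variance at most $\|\Lambda\|_2^2$. This gives \eqref{e:var}.

Now take $\xi=\phi(x)-\phi(y)$ with $x\sim p$ and $y\sim q$. Then $\Lambda\preceq4\E_{(p+q)/2}\phi\phi^T$, so $S\le\|\Lambda\|_2\le4\nu$. Compare $U$ with $\lambda/2$, apply Chebyshev's inequality, and take a majority vote.
\end{proof}

We call $S$ the \emph{signal} and $\nu$ the \emph{noise}. Note that $\nu^2=\E(\phi(x)\cdot\phi(y))^2$ for independent $x,y\sim(p+q)/2$.

The lower bounds use the second moment method of Ingster and Suslina \cite{IS03}.

\begin{observation}\label{o:lower}
Let $q_1,\dots,q_N$ be distributions of full support, and let $\theta$ be a standard Gaussian vector. Suppose that $p_{k,\theta}-q_k$ is linear in $\theta$, and define the symmetric matrix $\Gamma$ by
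\[
\theta^T\Gamma\theta=\sum_k\sum_x\frac{(p_{k,\theta}(x)-q_k(x))^2}{q_k(x)} .
\]
Let $\mathcal G$ be an event of probability at least $1/24$ on which every $p_{k,\theta}$ is a distribution. If $\|\Gamma\|_2\le1/2$, then no test both accepts $\bigotimes_kq_k$ and rejects every $\bigotimes_kp_{k,\theta}$, $\theta\in\mathcal G$, with probability at least $0.999$.
\end{observation}

\begin{proof}
Let $\ell$ be the likelihood ratio of the mixture over $\theta$ conditioned on $\mathcal G$, and let $\Gamma_k$ be the $k$th summand of $\Gamma$. For $\theta,\theta'\in\mathcal G$,
\[
0\le\sum_x\frac{p_{k,\theta}(x)p_{k,\theta'}(x)}{q_k(x)}=1+\theta^T\Gamma_k\theta'\le e^{\theta^T\Gamma_k\theta'} .
\]
Under the null hypothesis, therefore,
\[
\E\ell^2\le24^2\,\E e^{\theta^T\Gamma\theta'}=24^2\det(I-\Gamma^2)^{-1/2}<700 .
\]
For a test as in the statement, Cauchy--Schwarz would give $0.999^2\le700\cdot0.001$, which is false.
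\end{proof}

Constantly many repetitions raise a success probability of $2/3$ to $0.999$, and they keep a fixed tester fixed. In the lower bounds we may assume that $n$ is large, because one qubit already needs $\Omega(1/\eps^2)$ copies.

A nonnegative quadratic form $T$ in a centered Gaussian vector has $\E T^2\le3(\E T)^2$. The Paley--Zygmund inequality then gives
\begin{equation}\label{e:pz}
\Pr[T\ge\E T/2]\ge1/12 .
\end{equation}

\section{Quantum identity testing with fixed measurements}

This section proves Theorem~\ref{t:fixed}.

\subsection{Upper bound}

Measure each qubit of each copy along an independent uniform axis. The result for one copy is a \emph{record} $u=(u_1,\dots,u_n)$, where $u_i=(a_i,x_i)$ lists the axis and the sign.

A deterministic schedule can supply $N$ such records. Measure each basis $\lceil2N/3^n\rceil$ times, then draw random bases and read off unused outcomes. By the Chernoff bound, some basis runs out with probability at most $3^ne^{-N/3^{n+1}}$, which is negligible for our $N$. Choosing at random between the records of the two states gives records of $\tau=(\rho+\sigma)/2$.

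\paragraph{A family of unbiased estimators.}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. For $s\in\R^3$ put
\[
\psi_s(a,x)=\big(1,\ s+3(x-s_a)e_a\big)\in\R^4 .
\]
For every $s$,
\[
\sum_{a,x}\tfrac16(I+xP_a)\,\psi_s(a,x)=(I,X,Y,Z).
\]
Let $s^{(i)}$ be any function of the first $i$ outcomes. Define $\phi_0=1$ and
\begin{equation}\label{e:feature}
\phi_{i+1}(u,u_{i+1})=\phi_i(u)\otimes\psi_{s^{(i)}(u)}(u_{i+1}).
\end{equation}
Summing over $u_n$, then $u_{n-1}$, and so on, shows that the mean of $\phi_n$ in \emph{any} state is the vector of Pauli coefficients of that state. Hence the signal of $\phi_n$ equals \eqref{e:parseval}, however the functions $s^{(i)}$ are chosen. The ordinary shadow corresponds to $s^{(i)}=0$.

We choose these functions to control the noise. For independent length-$i$ records $u,v$ of $\tau$, let
\[
H_i(u,v)=(\phi_i(u)\cdot\phi_i(v))^2,\qquad J_i=\E_{u,v}H_i(u,v).
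\]
The noise of $\phi_n$ is $\sqrt{J_n}$. We will always have $|s|\le1/8$. Then $|\psi_s|^2\le10+12|s|+4|s|^2<\sqrt{134}$, and so
\begin{equation}\label{e:Hmax}
H_i\le134^i .
\end{equation}

\begin{algorithm}[H]
\KwIn{Independent records of $\rho$ and $\sigma$.}
\For{$i\gets0$ \KwTo $n-1$}{
 Take $m=5^n$ fresh records of $\tau$. Write the first $i+1$ outcomes of the $k$th as $(v^k,(a^k,x^k))$\;
 For each $u$, set $\hat h(u)=\frac1m\sum_kH_i(u,v^k)$ and $\hat g(u)=\frac1m\sum_kH_i(u,v^k)\,3x^ke_{a^k}$\;
 Let $\hat r(u)$ minimize $|\hat g(u)-\hat h(u)r|$ over $|r|\le1$\;
 Define $\phi_{i+1}$ by \eqref{e:feature} with $s^{(i)}=\hat r/8$\;
}
On fresh records, run the test of Observation~\ref{o:test} with $\phi=\phi_n$, $\lambda=\eps^2$, $w=\sqrt{50\cdot28^n}$ and $\delta=1/10$\;
\caption{Identity testing with corrected shadows}
\label{a:fixed}
\end{algorithm}

\paragraph{One step.}
Fix $i$ and $\phi_i$, and write $H=H_i$. Let $t(u)$ be the Bloch vector of qubit $i+1$ of $\tau$, conditioned on the outcomes $u$ of the first $i$ qubits. Then $|t(u)|\le1$. For $u$ of positive probability define
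\[
h(u)=\E_vH(u,v),\qquad g(u)=\E_vH(u,v)t(v),\qquad r(u)=g(u)/h(u).
\]
Here $h(u)>0$ because $H(u,u)\ge1$, and $|r(u)|\le1$.

\begin{lem}\label{l:step}
For any choice of $s=s^{(i)}$ with $|s|\le1/8$,
\[
J_{i+1}\le28J_i+32\,\E_u\,h(u)\,|s(u)-r(u)/8| .
\]
\end{lem}

\begin{proof}
A qubit with Bloch vector $t$ gives $(a,x)$ with probability $(1+xt_a)/6$. Direct calculation yields
\[
\E\,\psi_s\psi_s^T=\begin{pmatrix}1&t^T\\ t&3I+A\end{pmatrix},
\qquad A=B-3\diag(B),\quad B=st^T+ts^T-ss^T,
\]
where $\diag(B)$ is the diagonal part of $B$. We have
\[
\tr A=-4s\cdot t+2|s|^2,\qquad \|A\|_2\le2\|B\|_2\le\tfrac{17}4|s| .
\]
The inner product of two such $4\times4$ matrices, for $(s,t)$ and $(s',t')$, is therefore
\begin{align*}
&28+2t\cdot t'+3\tr A+3\tr A'+\tr AA'\\
&\qquad\le28+2t\cdot t'-12(s\cdot t+s'\cdot t')+16(|s|^2+|s'|^2).
\end{align*}
Multiply by $H(u,v)$ and average. With $\langle f,f'\rangle=\E_{u,v}H(u,v)f(u)\cdot f'(v)$, we obtain
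\begin{equation}\label{e:step}
J_{i+1}\le28J_i+2\langle t,t\rangle-24\,\E\,h\,s\cdot t+32\,\E\,h|s|^2 .
\end{equation}

The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, because $H$ is the Gram matrix of the vectors $\phi_i\otimes\phi_i$. Also $\langle r,r\rangle\le\E h|r|^2$, because $H$ is symmetric with nonnegative entries. Hence
\[
\E h|r|^2=\langle r,t\rangle\le\sqrt{\E h|r|^2}\,\sqrt{\langle t,t\rangle},
\]
which gives $\E h|r|^2\le\langle t,t\rangle$. Moreover $\E\,h\,r\cdot t=\langle t,t\rangle$.

At $s=r/8$, the last three terms of \eqref{e:step} thus sum to at most $(2-3+\frac12)\langle t,t\rangle\le0$. To finish, note that $s\mapsto-24s\cdot t+32|s|^2$ is $32$-Lipschitz on $|s|\le1/8$.
\end{proof}

\paragraph{The learning error.}
In Algorithm~\ref{a:fixed}, $\hat h$ and $\hat g$ are unbiased estimates of $h$ and $g$. The choice of $\hat r$ gives
\[
|\hat g-\hat h\hat r|\le|\hat g-\hat hr|\le|\hat g-g|+|\hat h-h| .
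\]
It follows that $h|\hat r-r|=|h\hat r-g|\le2|\hat h-h|+2|\hat g-g|$.

For each $u$, the mean square errors of $\hat h(u)$ and $\hat g(u)$ are at most $\E_vH(u,v)^2/m$ and $9\E_vH(u,v)^2/m$. Lemma~\ref{l:step}, Jensen's inequality and \eqref{e:Hmax} now give
\[
\E[J_{i+1}\mid\phi_i]\le28J_i+32\sqrt{134^iJ_i/m}.
\]
Put $y_i=\E J_i/28^i$, so that $y_0=1$. Since $134/28<4.8$ and $\frac{32}{28}\sqrt y\le1+y$,
\[
1+y_{i+1}\le(1+y_i)\big(1+\sqrt{4.8^i/5^n}\big).
\]
The square roots sum to less than $1$ over $0\le i<n$. Therefore $y_n\le2e-1<5$.

By Markov's inequality, $J_n\le50\cdot28^n$ with probability at least $9/10$. In that case the final test errs with probability at most $1/10$. The total number of copies is
\[
O\big(n5^n+28^{n/2}/\eps^2\big)=O\big(28^{n/2}/\eps^2\big).
\]

\subsection{Lower bound}

Let $\sigma=I/2^n$ under both hypotheses, so that its copies carry no information. Suppose that $N$ copies of $\rho$ are measured with fixed separable POVMs. Refining a POVM only helps the tester. So we may assume that the $k$th POVM has elements $2^nq_k(x)\pi_{k,x}$, where the $\pi_{k,x}$ are pure product states and $q_k$ is a distribution.

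Index vectors and matrices by the Pauli strings $P\ne I$, and define
\[
f_{k,x}(P)=\tr P\pi_{k,x},\qquad F=\frac1N\sum_{k,x}q_k(x)f_{k,x}f_{k,x}^T,\qquad D=\diag(3^{|P|}).
\]
Let $L=28^n-1$. Each factor of $\pi_{k,x}$ has a unit Bloch vector, so
\[
\tr D^3F=(1+27)^n-1=L,\qquad \tr D^2=(1+3\cdot9)^n-1=L .
\]

\paragraph{The covariance.}
Set
\[
G=(D^{3/2}FD^{3/2})^{1/2},\qquad C=D^{3/2}(D+G)^{-1}D^{3/2}.
\]
Then $\tr G^2=L$. We claim that
\begin{equation}\label{e:C}
C\preceq D^2,\qquad \|C^{1/2}FC^{1/2}\|_2\le\sqrt L,\qquad \tr C\ge L/2 .
\end{equation}
The first bound follows from $G\succeq0$. For the second, the norm equals $\|G(D+G)^{-1}G\|_2$ by cyclicity of the trace, and $0\preceq G(D+G)^{-1}G\preceq G$. For the third, use $(M^{-1})_{PP}\ge1/M_{PP}$ for $M\succ0$, and then Cauchy--Schwarz:
\[
\tr C\ge\sum_P\frac{D_{PP}^3}{D_{PP}+G_{PP}}\ge\frac{(\tr D^2)^2}{\tr D^2+\tr DG}\ge\frac L2 .
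\]

\paragraph{The alternatives.}
Let $R=\sum_Pg_PP$, where $g=C^{1/2}\theta$ and $\theta$ is a standard Gaussian vector. We use the following result of Bandeira, Boedihardjo and van Handel \cite{BBvH23}. A centered Gaussian Hermitian $d\times d$ matrix $R_0$ satisfies
\[
\E\|R_0\|\le2a+O\big(\sqrt{av}\,(\log d)^{3/4}\big),
\]
where $a^2=\|\E R_0^2\|$ and $v^2$ is the operator norm of the covariance matrix of its entries.

Apply this to the matrix $R_0$ whose Pauli coefficients have covariance $D^2$. Then $a^2=L$ and $v^2=2^n9^n=18^n$, so $\E\|R_0\|\le K\sqrt L$ for an absolute constant $K$. Since $C\preceq D^2$, the matrix $R_0$ is distributed as $R$ plus an independent centered matrix. Jensen's inequality gives $\E\|R\|\le K\sqrt L$.

By \eqref{e:pz}, \eqref{e:C} and Markov's inequality, the event
\[
\mathcal G=\big\{\,|g|^2\ge L/4,\ \ \|R\|\le24K\sqrt L\,\big\}
\]
has probability at least $1/24$. On $\mathcal G$ we have $2^{-n}\|R\|_1\ge|g|^2/\|R\|\ge\sqrt L/(96K)$.

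Put $\rho=2^{-n}(I+\eta R)$ with $\eta=100K\eps/\sqrt L$. If $\eps\le1/(2400K^2)$, then on $\mathcal G$ this is a state with $\|\rho-\sigma\|_1>\eps$. Its outcome probabilities are $q_k(x)(1+\eta\,g\cdot f_{k,x})$. The matrix of Observation~\ref{o:lower} is therefore $\Gamma=N\eta^2C^{1/2}FC^{1/2}$, and
\[
\|\Gamma\|_2=O(N\eps^2/\sqrt L).
\]
Hence $N=\Omega(28^{n/2}/\eps^2)$, which completes the proof of Theorem~\ref{t:fixed}. \qed

\section{Quantum identity testing in Hilbert--Schmidt distance}

This section proves Theorem~\ref{t:hs}.

\subsection{Upper bound}

For an outcome $x\in\{\pm1\}^n$, let $\phi(x)=\bigotimes_i(1,\sqrt3x_i)$. Let $S_b$ and $\nu_b$ be its signal and noise when $\rho$ and $\sigma$ are both measured in basis $b$. Write $P\lhd b$ if the $i$th factor of $P$ is $I$ or $P_{b_i}$ for every $i$. For uniform $b$,
\begin{equation}\label{e:signal}
S_b=\sum_{P\lhd b}3^{|P|}\delta_P^2,\qquad \E_bS_b=2^n\|\rho-\sigma\|_2^2 .
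\end{equation}

Let $\tau=(\rho+\sigma)/2$ and $\nu_0=12^{n/2}$. We have $(1+3x_iy_i)^2=10+6x_iy_i$ and $\sum_aP_a\otimes P_a=2\,\mathrm{SWAP}-I$. As in \cite{HWX26}, it follows that
\begin{equation}\label{e:noise}
\E_b\nu_b^2=\tr\Big[(\tau\otimes\tau)\bigotimes_i(8I+4\,\mathrm{SWAP}_i)\Big]\le\nu_0^2 .
\end{equation}
This bound holds only on average, and the signal may sit on rare bases with large noise. The first round deals with this.

\paragraph{First round.}
Apply \eqref{e:var} to $\xi=\phi(x)\otimes\phi(x)$, where $x$ is an outcome of $\tau$ in basis $b$. Here $|\E\xi|^2=\nu_b^2$ and
\[
\|\Lambda\|_2^2=\E(\phi(x)\cdot\phi(y))^4\le16^n\nu_b^2 .
\]
With $m=\lceil K4^n/\nu_0\rceil$ samples, $K\ge1$, the variance is at most $(8/K)(\nu_b^2+\nu_0^2)^2$.

Take $K$ to be a large constant, and let $U_b$ be the median of $O(n)$ repetitions. With probability at least $9/10$,
\[
|U_b-\nu_b^2|\le\tfrac12(\nu_b^2+\nu_0^2)\quad\text{for all }b .
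\]
This round uses $O(n3^n4^n/\nu_0)=O(n\,12^{n/2})$ copies.

Put $w_b^2=2(\max\{U_b,0\}+\nu_0^2)$ and $\bar w=\E_bw_b$. On the event above, $\nu_b^2+\nu_0^2\le w_b^2\le3(\nu_b^2+\nu_0^2)$, and so $\bar w\le3\nu_0$ by \eqref{e:noise}.

\medskip
\begin{algorithm}[H]
\KwIn{Copies of $\rho$ and $\sigma$.}
Run the first round. If $\bar w>3\nu_0$, accept and stop\;
Set $\pi_b=w_b/(3^n\bar w)$, $y=\eps^2/(3\nu_0)$ and $k_0=\lceil\log_23^{n+1}\rceil$\;
\For{each $0\le k\le k_0$ with $2^{k-1}y\le4$}{
 Draw $10k_02^k$ bases from $\pi$\;
 In each, run the test of Observation~\ref{o:test} with $w=w_b$, $\lambda=2^{k-1}yw_b$ and $\delta=1/(400k_02^{k_0})$\;
}
Reject if any test rejects, and accept otherwise\;
\caption{Identity testing with noise-weighted bases}
\end{algorithm}

\paragraph{Second round.}
Condition on the success of the first round. There are at most $20k_02^{k_0}$ tests, so all of them meet their guarantees with probability at least $19/20$. This settles the case $\rho=\sigma$.

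Suppose that $2^{n/2}\|\rho-\sigma\|_2>\eps$, and put $y_b=S_b/w_b$. Then $y_b\le4$ by Observation~\ref{o:test}, and $\E_\pi y_b>y$ by \eqref{e:signal}. We claim that for some $0\le k\le k_0$,
\begin{equation}\label{e:levin}
\pi\{b:y_b\ge2^{k-1}y\}\ge\frac{2^{-k}}{2k_0}.
\end{equation}
Suppose not. Every $\pi_b$ is at least $3^{-n-1}\ge2^{-k_0}$, so the set in \eqref{e:levin} is empty for $k=k_0$. Then
\[
\E_\pi y_b\le\frac y2+\sum_{k<k_0}2^ky\,\frac{2^{-k}}{2k_0}=y,
\]
a contradiction.

A value of $k$ satisfying \eqref{e:levin} has $2^{k-1}y\le4$, so the algorithm visits it. It draws a basis from that set with probability at least $1-e^{-5}$, and then it rejects. The total error probability is below $1/3$.

Each test at scale $k$ uses $O(n/(2^ky))$ copies. The second round therefore uses $O(n^3/y)=O(n^3\,12^{n/2}/\eps^2)$ copies.

\subsection{Lower bound}\label{s:hard}

We build a family of instances that also serves for Theorem~\ref{t:diag}. Let
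\[
T_{\pm}=\frac12\Big(I\pm\frac{X+Y+Z}{\sqrt3}\Big).
\]
Identify a distribution $\mu$ on $\{\pm1\}^n$ with the state $\sum_z\mu(z)\bigotimes_iT_{z_i}$. The trace and Hilbert--Schmidt distances become the $\ell_1$ and $\ell_2$ distances.

Measuring $T_z$ along any of the three axes returns $x$ with probability
\[
W(x|z)=\tfrac12(1+xz/\sqrt3).
\]
After that, the qubit holds no further information. So any adaptive Pauli basis tester can be simulated from independent samples of $W_n\mu$, where $W_n=W^{\otimes n}$, with one sample per copy.

Index $2\times2$ matrices by $+,-$. For $\kappa>0$ put
\[
A=\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad
C=A\begin{pmatrix}1&0\\0&\kappa\end{pmatrix}A,\qquad
Q=9+2\kappa+\kappa^2 .
\]
Then $C_{++}=9+\kappa$ and $C_{--}=1+\kappa$. The Fisher matrix of $W$ at input $+$ has entries $F_{zz'}=\sum_xW(x|z)W(x|z')/W(x|+)$. It satisfies
\begin{equation}\label{e:F}
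F=\begin{pmatrix}1&1\\1&3\end{pmatrix}=2A^{-1},\qquad \tr(CFCF)=4Q .
\end{equation}

Choose $\eta>0$ and centers $s_1,\dots,s_M\in\{\pm1\}^n$. Let $\xi_1,\dots,\xi_M$ be independent centered Gaussian functions on $\{\pm1\}^n$ with covariance $C^{\otimes n}$. Write $s_lz$ for the coordinatewise product, and define
\[
\Delta(z)=\frac\eta M\sum_l\xi_l(s_lz),\qquad v(z)=\sqrt{\E\Delta(z)^2},\qquad V=\sum_zv(z),\qquad \zeta=\sum_z\Delta(z).
\]
The known reference distribution and the random alternative are
\[
\mu=\frac1{2M}\sum_l\mathbf 1_{s_l}+\frac v{2V},\qquad \mu'=\mu+\Delta-\zeta\mu .
\]
The first part of $\mu$ supplies the noise that hides $\Delta$. The second part keeps $\mu'$ nonnegative.

\begin{lem}\label{l:hard}
Let $\gamma=2\eta^2(4Q)^{n/2}/\sqrt M$.
\begin{enumerate}
\item[(a)] For $N$ samples of $W_n\mu'$ versus $W_n\mu$, the matrix of Observation~\ref{o:lower} has $\|\Gamma\|_2\le N\gamma$. Also $\E\zeta^2\le\gamma$.
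\item[(b)] If $\gamma$ and $\sqrt nV$ are below a small absolute constant, then $\mu'$ is a distribution with probability at least $0.99$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply $(\sum_la_l)^2/\sum_lb_l\le\sum_la_l^2/b_l$ at each outcome, keeping only the first part of $\mu$ in the denominator. Since $W_n$ commutes with the shifts $z\mapsto s_lz$, we get
\[
\zeta^2+\sum_x\frac{(W_n\mu'-W_n\mu)(x)^2}{W_n\mu(x)}
=\sum_x\frac{(W_n\Delta)(x)^2}{W_n\mu(x)}
\le\frac{2\eta^2}M\sum_l\xi_l^TF^{\otimes n}\xi_l .
\]
View each expression as a quadratic form in the underlying standard Gaussians. By \eqref{e:F}, the matrix of the right side has Hilbert--Schmidt norm $\gamma$. It dominates the matrices of the two nonnegative terms on the left, so each has norm at most $\gamma$. The matrix of $\zeta^2$ has rank one, so its norm equals $\E\zeta^2$.

(b) The entries of $\mu'$ sum to $1$. With probability at least $0.99$, we have $|\zeta|\le1/2$ and $|\Delta(z)|\le O(\sqrt n)\,v(z)$ for all $z$. Then $|\Delta(z)|\le v(z)/(4V)\le\mu(z)/2$, and so $\mu'\ge0$.
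\end{proof}

For Theorem~\ref{t:hs}, take $\kappa=1$, $M=1$ and $\eta^2=8\eps^2/24^n$. Then $Q=\tr C=12$, and
\[
\gamma=\frac{16\eps^2}{12^{n/2}},\qquad
2^n\E\|\Delta\|_2^2=8\eps^2,\qquad
V^2=\eta^2(\sqrt{10}+\sqrt2)^{2n}\le8\eps^2\Big(\frac{21}{24}\Big)^n .
\]
So Lemma~\ref{l:hard}(b) applies when $\eps\le\eps_0$.

By \eqref{e:pz}, $2^{n/2}\|\Delta\|_2\ge2\eps$ with probability at least $1/12$. Also $2^n\E\|\zeta\mu\|_2^2\le2^n\gamma=16\eps^23^{-n/2}$. For large $n$, it follows that with probability at least $1/24$, $\mu'$ is a distribution with $2^{n/2}\|\mu'-\mu\|_2>\eps$.

Observation~\ref{o:lower} gives $N=\Omega(1/\gamma)=\Omega(12^{n/2}/\eps^2)$. This completes the proof of Theorem~\ref{t:hs}. \qed

\section{Quantum identity testing for product-diagonal states}

This section proves Theorem~\ref{t:diag}. We keep the notation of Section~\ref{s:hard}, with $\kappa=\kappa_0$. The equation for $\kappa_0$ and \eqref{e:c0} give
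\begin{equation}\label{e:kappa}
9+\kappa=\kappa^3(1+\kappa),\qquad Q=\kappa(1+\kappa)(1+\kappa^2),\qquad c_0^2=\tfrac12(1+\kappa^{-2})Q .
\end{equation}
Put $\alpha_+=\kappa^2/(1+\kappa^2)$ and $\alpha_-=1/(1+\kappa^2)$.

\subsection{Upper bound}

Let $p$ and $q$ be the diagonals of $\rho$ and $\sigma$ in the given product basis, and let $\bar p=(p+q)/2$. Every unit vector in $\R^3$ has a coordinate of magnitude at least $1/\sqrt3$. Measure each qubit along such an axis for its basis. After a sign change and added classical noise, where needed, we obtain samples of $W_np$ and $W_nq$.

Define $e_z(x)=\prod_i\frac12(1+\sqrt3x_iz_i)$. If $x$ is the output of $W_n$ on input $s$, then
\[
\E\,e_z(x)=\mathbf 1_{z=s},\qquad
N_s(z,z'):=\E\,e_z(x)e_{z'}(x)=\prod_i\tfrac12A_{s_iz_i,\,s_iz_i'} .
\]
Define also
\[
\omega_s(z)=\prod_i\alpha_{s_iz_i},\qquad \omega^*=\E_{s\sim\bar p}\,\omega_s .
\]

\paragraph{Learning the weights.}
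Let $\beta=\sqrt3(\alpha_+-\alpha_-)\in(0,1)$. For $x\sim W_n\bar p$, the variable $\prod_i\frac12(1+\beta x_iz_i)$ lies in $[0,1]$ and has mean $\omega^*(z)$. Let $\hat\omega(z)$ be its average over $O(n2^n)$ samples, and put $\omega=2(\hat\omega+2^{-n})$. Then $\sum_z\omega(z)=4$.

Apply the Chernoff bound to each $z$ with $\omega^*(z)\ge2^{-n}$. It shows that $\omega\ge\omega^*$ everywhere, with probability at least $9/10$. Assume this from now on.

\paragraph{The test.}
On fresh samples, apply Observation~\ref{o:test} to $\phi(x)=\big(\omega(z)^{-1/4}e_z(x)\big)_z$. By Cauchy--Schwarz, the signal satisfies
\[
S=\sum_z\frac{(p(z)-q(z))^2}{\sqrt{\omega(z)}}\ge\frac{\|p-q\|_1^2}{\sum_z\sqrt{\omega(z)}}\ge\frac{\|p-q\|_1^2}{2\cdot2^{n/2}} .
\]
For the noise, two more applications of Cauchy--Schwarz give
\[
\frac{(\E_sN_s(z,z'))^2}{\sqrt{\omega^*(z)\omega^*(z')}}
\le\frac{(\E_sN_s(z,z'))^2}{\E_s\sqrt{\omega_s(z)\omega_s(z')}}
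\le\E_s\frac{N_s(z,z')^2}{\sqrt{\omega_s(z)\omega_s(z')}} .
\]
This reduces an arbitrary input distribution to point masses, for which the sum over $z,z'$ factorizes:
\[
\nu^2\le\Big[\frac14\Big(\frac9{\alpha_+}+\frac2{\sqrt{\alpha_+\alpha_-}}+\frac1{\alpha_-}\Big)\Big]^n
=\Big[\frac{(1+\kappa^{-2})Q}4\Big]^n=\frac{c_0^{2n}}{2^n}.
\]
Take $w=c_0^n2^{-n/2}$ and $\lambda=\frac12\eps^22^{-n/2}$. The total number of copies is $O(n2^n+c_0^n/\eps^2)=O(c_0^n/\eps^2)$.

\subsection{Lower bound}

With one center, the perturbation of Section~\ref{s:hard} is concentrated on a small part of the cube, which limits its $\ell_1$ norm. We spread it out by using a covering code as the set of centers.

Choose $j$ such that $B=\binom nj$ satisfies $B\alpha_+^{n-j}\alpha_-^j\ge1/(n+1)$. Equivalently,
\begin{equation}\label{e:j}
B\kappa^{2(n-j)}\ge\frac{(1+\kappa^2)^n}{n+1}.
\end{equation}
Let $M=\lceil n2^n/B\rceil\le2n2^n/B$, and draw $M$ uniformly random centers. The probability that some $z$ has no center at Hamming distance exactly $j$ is at most $2^ne^{-n}<1$. Fix centers for which every $z$ has one. Then, by \eqref{e:kappa},
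\[
v(z)^2\ge\frac{\eta^2}{M^2}C_{++}^{n-j}C_{--}^j=\frac{\eta^2}{M^2}(1+\kappa)^n\kappa^{3(n-j)}\quad\text{for every }z .
\]
Combining this with \eqref{e:j} and \eqref{e:kappa},
\begin{align*}
\frac{V^2}{\gamma}
&\ge\frac{4^n(1+\kappa)^n}{2(4Q)^{n/2}}\Big(\frac{\kappa^{2(n-j)}}M\Big)^{3/2}\\
&\ge\Omega(n^{-3})\Big[\frac{(1+\kappa)^2(1+\kappa^2)^3}{2Q}\Big]^{n/2}
=\Omega(n^{-3}c_0^n).
\end{align*}

Choose $\eta$ so that $V=6\eps$. Then $\gamma=O(n^3\eps^2/c_0^n)$, and Lemma~\ref{l:hard}(b) applies when $\eps\le\eps_0/\sqrt n$.

We have $\E\|\Delta\|_1=\sqrt{2/\pi}\,V$ and $\E\|\Delta\|_1^2\le V^2$. By the Paley--Zygmund inequality, $\|\Delta\|_1>2\eps$ with probability at least $1/(2\pi)$. For large $n$, Lemma~\ref{l:hard}(a) gives $\|\zeta\mu\|_1=|\zeta|\le\eps$ with probability at least $0.99$. Thus with probability at least $1/24$, $\mu'$ is a distribution with $\|\mu'-\mu\|_1>\eps$.

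Observation~\ref{o:lower} gives $N=\Omega(1/\gamma)=\Omega(n^{-3}c_0^n/\eps^2)$, which completes the proof of Theorem~\ref{t:diag}. \qed

\medskip
Corollary~\ref{c:general} follows from this lower bound and the upper bound of Theorem~\ref{t:hs}, since $c_0>3.2035$ and $\sqrt{12}<3.4642$.

\end{document}
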